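# Optimal Social Networks for Online Learning of Dynamic Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahrampour, Rakhlin and Jadbabaie computed the mean-square deviation (MSD) with which a social network tracks a moving state, and asked which single friendship of weight ε is best to add. This paper asks which whole network is best when every friendship needs weight at least ε. We find the minimum MSD to first order in ε, for both of their estimators and throughout the stable range of parameters. In the main regime of the better estimator, the answer depends on the unit fraction 1/k nearest to the signal weight. It is optimal for every agent to belong to k equal cliques. When k is unique, every asymptotically optimal network has this form around almost every agent. For the other estimator, the optimal clustering is zero. Finally, we show that the role of unit fractions survives arbitrarily weak ties, but disappears when ties may be one-sided.

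## 1 Introduction

Agents who track a changing quantity from noisy signals can reduce their error by listening to each other [1–4]. In the model of Shahrampour, Rakhlin and Jadbabaie [1], the steady state error is an explicit function of the spectrum of the communication matrix. They use it to study the addition of one edge with a pre-assigned weight ε, and their bound on the gain favors pairs with few common neighbors. An agent has one unit of weight to spend, so she can sustain at most 1/ε such friendships. It is natural to ask how all of them should be arranged.

Network design has been studied for other objectives. Kar, Aldosari and Moura [5] show that Ramanujan graphs are essentially optimal for the speed of consensus. Hassan-Moghaddam and Jovanović [6] design noisy consensus networks by convex optimization. Laurent and Panova [7] find that clustering helps in a game where players have different priors. To our knowledge, the optimal network for the estimators of [1] has not been determined.

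We determine it asymptotically, among all graphs and all admissible weights. Consider the estimator that pools neighboring signals, with signal weight α. Observation noise enters the beliefs through the communication matrix P and returns a period later through P² − αP. A good network makes this echo small. We show that the echo can become negligible only if 1/α is an integer, and we compute the smallest error for every other α. The optimum is attained by overlapping cliques, and this local structure is forced. Triangle-free networks and disjoint cliques can both be worse by an arbitrarily large factor in the part of the error that depends on the network.

The closest mathematical work is that of Harangi [8], who determined the possible third and fourth spectral moments of regular graphs. His extremal graphs are also built from overlapping cliques. We borrow two ideas from him: applying a theorem of Bollobás [9] inside each neighborhood, and redistributing the count of four-cycles with one chord. For regular graphs with uniform weights, the asymptotic form of our lower bound can be deduced from his theorem and Jensen's inequality. That argument does not cover unequal weights, unequal degrees or free self-reliance, which change the spectrum. Our main tool is a weighted neighborhood inequality showing that these freedoms never repay their cost, all the way to the boundary of stability.

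## 2 Preliminaries

### 2.1 State and Observation Model

We use the model of [1]. The state and the signals of agents $i=1,\dots,N$ obey
$$x_{t+1}=ax_t+r_t,\qquad y_{i,t}=x_t+w_{i,t},$$
where $a\ne0$. The noises are independent and centered, with variances $\sigma_r^2$ and $\sigma_w^2$.

### 2.2 Communication Structure

Distinct agents $i,j$ are *friends* if $p_{ij}>0$. The entry $p_{ii}$ is the *self-reliance* of agent $i$.

**Assumption 1.** The matrix $P$ is symmetric and doubly stochastic, and every off-diagonal entry is either $0$ or at least $\varepsilon$.

Let $\mathcal P_\varepsilon$ be the set of these matrices, of all sizes. It contains every network built from $P=I$ by the edge additions of [1, Section 4]. It also contains the Metropolis weights of every graph with degrees at most $1/\varepsilon-1$. Our lower bounds do not require connectivity. Our optimal networks are connected and do not have the eigenvalue $-1$, as assumed in [1].

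### 2.3 Estimate Updates

For a signal weight $\alpha\in(0,1]$, the two estimators of [1] are
$$\hat x_{i,t+1}=a\Big(\sum_jp_{ij}\hat x_{j,t}+\alpha(y_{i,t}-\hat x_{i,t})\Big),\tag{1}$$
$$\tilde x_{i,t+1}=a\Big(\sum_jp_{ij}\tilde x_{j,t}+\alpha\Big(\sum_jp_{ij}y_{j,t}-\tilde x_{i,t}\Big)\Big).\tag{2}$$

### 2.4 Error Process

Both error processes are linear systems with matrix $Q=a(P-\alpha I)$. We call $P$ *stable* if $\rho(Q)<1$. This requires $|a|(1-\alpha)<1$, which we assume throughout.

Write $\operatorname{tr}=\frac1N\operatorname{Tr}$ and $\|X\|^2=\operatorname{tr}X^{\mathsf T}X$. By [1, Theorem 5], the steady state MSD of (2) is
$$\frac{\sigma_r^2}{1-a^2(1-\alpha)^2}+a^2\alpha^2\sigma_w^2F(P),\qquad F(P)=\operatorname{tr}f(P),\qquad f(\lambda)=\frac{\lambda^2}{1-a^2(\lambda-\alpha)^2}.\tag{3}$$
For (1), $F$ is replaced by $\hat F(P)=\operatorname{tr}(I-Q^2)^{-1}$. The design problem is therefore to minimize $F$ or $\hat F$. Constants in $O(\cdot)$ may depend on $a$ and $\alpha$, but never on $N$.

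Cauchy–Schwarz, applied to $(I-Q^2)^{-1/2}P$ and $(I-Q^2)^{1/2}X$, gives the following.

**Lemma 2.** If $P$ is symmetric and stable, then every real $N\times N$ matrix $X$ satisfies
$$(\operatorname{tr}PX)^2\le F(P)\big(\|X\|^2-a^2\|(P-\alpha I)X\|^2\big).$$

## 3 Social Learning: Minimum Deviation and Structure Analysis

We begin with estimator (2) in the regime $|a|\alpha<1$, which is where [1] studies friendships, together with its boundary. Proofs not given here are in the Supplementary Material.

**Definition 3 (Mismatch).** The mismatch of $\alpha\in[0,1]$ is $\delta=\delta(\alpha)=\inf_{k\ge1}|\alpha-1/k|$, where $k$ ranges over the integers.

The Hamming graph $H(k,m)$ has vertex set $\{1,\dots,m\}^k$, and two vertices are adjacent when they differ in exactly one coordinate. Each vertex thus lies in $k$ cliques of size $m$. We write $L$ for its Laplacian.

**Theorem 4 (Minimum MSD).** Let $|a|\alpha\le1$, and let $1/k$ be a unit fraction nearest to $\alpha$.

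**(a)** Every stable $P\in\mathcal P_\varepsilon$ satisfies
$$F(P)\ge(1-8\varepsilon)\,\frac{\varepsilon}{1-a^2\delta^2}.$$
The factor $1-8\varepsilon$ can be omitted if no self-reliance lies in $(0,\varepsilon)$.

**(b)** For small $\varepsilon$, some stable $P\in\mathcal P_\varepsilon$ on a Hamming graph $H(k,m)$ has
$$F(P)=\frac{\varepsilon}{1-a^2\delta^2}+O(\varepsilon^2).\tag{4}$$
If $|a|\alpha<1$, one can take $P=I-\varepsilon L$ with $m=\lfloor1/(k\varepsilon)\rfloor$. In that case (4) is also attained by a connected network of every size $N\ge\varepsilon^{-k-2}$.

We next compare the optimum with two familiar designs, and then let the signal weight vary.

**Corollary 5.** Let $\varepsilon\to0$. In (a) and (b), let $|a|\alpha<1$ and let $P\in\mathcal P_\varepsilon$ be stable.

**(a)** If the network is a disjoint union of cliques, then $F(P)\ge(1-o(1))\,\varepsilon/(1-a^2(1-\alpha)^2)$.

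**(b)** If the network is triangle-free, then $F(P)\ge(1-o(1))\,\varepsilon/(1-a^2\alpha^2)$.

**(c)** If $a=1$ and $\kappa=\varepsilon\sigma_w^2/\sigma_r^2$ is fixed, the infimum of $\mathrm{MSD}/\sigma_r^2$ over both $\alpha$ and $P$ tends to
$$\min_{0<\alpha\le1}\Big[\frac1{\alpha(2-\alpha)}+\frac{\kappa\alpha^2}{1-\delta(\alpha)^2}\Big].$$
The corresponding number of cliques per agent satisfies $k\sim(4\kappa)^{1/3}$ as $\kappa\to\infty$.

*Proof.* (a) Each clique has at most $1+1/\varepsilon$ agents and contributes an eigenvalue $1$.

(b) We may assume $F(P)=O(\varepsilon)$. The mean self-reliance $\beta$ then satisfies $\beta\le\|P\|\le F(P)^{1/2}\to0$. Let $A$ be the adjacency matrix. Without triangles, $(PA)_{ij}=p_{ii}$ whenever $i,j$ are friends. Degrees are at most $1/\varepsilon$, so Lemma 2 with $X=A$ gives
$$\varepsilon(1-\beta)^2\le F(P)\,(1-a^2\alpha^2+2a^2\alpha\beta).$$

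(c) The limit follows from (3) and Theorem 4, whose lower bound is uniform in $\alpha$. As $\kappa\to\infty$ the minimizer tends to zero, where the objective is $(1+o(1))(1/(2\alpha)+\kappa\alpha^2)$. ∎

At $\alpha=1/2$, both designs lose at least a factor $1/(1-a^2/4)$ in $F$ against the graph $H(2,m)$. This factor is $4/3$ for the ordinary random walk and diverges as $|a|\to2$.

Thus the preference for few common neighbors, drawn in [1] from a bound on the effect of one edge, does not describe the best network. The expansion
$$f(\lambda)=\frac{\lambda^2}{1-a^2\alpha^2}-\frac{2a^2\alpha\,\lambda^3}{(1-a^2\alpha^2)^2}+\cdots$$
indicates why: triangles, counted by $\operatorname{tr}P^3$, enter with a negative sign.

The remaining cases reduce to the same inequality after a shift of the spectrum.

**Theorem 6 (Remaining Regimes).** Take infima over stable $P\in\mathcal P_\varepsilon$.

**(a)** Let $|a|\alpha>1$, and put $s=1-\alpha+1/(a^2\alpha)$ and $\alpha'=1/(1+a^2\alpha(1-\alpha))$. Then
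$$\inf F=\alpha^2-\frac1{a^2}+\frac{a^2\alpha^2s\,\varepsilon}{1-a^2s^2\delta(\alpha')^2}+O(\varepsilon^{3/2}).$$
This expansion is attained by $I-\varepsilon L$ on $H(k,\lfloor s/(k\varepsilon)\rfloor)$, where $1/k$ is nearest to $\alpha'$.

**(b)** For estimator (1) with $\alpha<1$,
$$\inf\hat F=1+a^2(1-\alpha)\varepsilon+O(\varepsilon^{3/2}).$$
This expansion is attained by $I-\varepsilon L$ on the hypercube $H(\lfloor(1-\alpha)/\varepsilon\rfloor,2)$.

For $\alpha=1$, the trivial bound $\hat F\ge1$ is attained by $P=I$.

### Structure Analysis

The lower bounds and the description of all optimal networks rest on one inequality about a single neighborhood. Put $\gamma=\max\{\alpha,1-\alpha\}$.

**Lemma 7.** Let $\alpha\in[0,1]$. Let $h$ be a symmetric $0/1$ matrix, $\pi$ a probability vector, and $u$ a vector with $0\le u\le\pi$. Define
$$c_j=\sum_l\pi_lh_{jl},\qquad z=1-\sum_ju_j,\qquad S=\sum_ju_j(c_j-\alpha)^2,$$
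$$\Omega=\sum_{j,l,l'}u_j\pi_lu_{l'}\,h_{jl}h_{jl'}(1-h_{ll'}).$$
Then $S+\gamma^2z+\Omega/2\ge\delta^2$.

In the application, $h$ records the friendships among one agent's friends. The vector $\pi$ holds her actual weights and $u$ holds the minimum weights, so $z$ is the weight she spends beyond the minimum. The coefficient $\gamma^2$ is what makes the lemma useful. In Lemma 2, excess weight costs $z$ and can recover at most $a^2\gamma^2z$, and $|a|\gamma\le1$ throughout the regime of Theorem 4.

**Theorem 8 (Structure).** Let $|a|\alpha<1$, and suppose that $1/k$ is the only unit fraction nearest to $\alpha$. Consider any sequence of stable $P\in\mathcal P_\varepsilon$ with $\varepsilon\to0$ and $F(P)/\varepsilon\to1/(1-a^2\delta^2)$. All but a vanishing fraction of the agents $i$ have these properties.

**(a)** Agent $i$ has $(1-o(1))/\varepsilon$ friends.

**(b)** Her friends split into $k$ circles, each of size $(1/k+o(1))/\varepsilon$. Apart from $o(\varepsilon^{-2})$ pairs, two of them are friends exactly when they are in the same circle.

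**(c)** If $n_{ij}$ counts common friends, the sum of $n_{ij}^2$ over non-friends $j\ne i$ is $o(\varepsilon^{-3})$.

In contrast, along any sequence of stable $P\in\mathcal P_\varepsilon$ with $\varepsilon\to0$ and $(\hat F(P)-1)/\varepsilon\to a^2(1-\alpha)>0$, all but a vanishing fraction of the agents have clustering coefficient $o(1)$.

In [1], the two estimators come from two decompositions of the same loss. Theorem 8 shows that this choice also decides the shape of the best network: its clustering coefficient is $1/k$ for (2) and $0$ for (1).

## 4 The Impact of Weak and One-Sided Friendships on Social Learning

We now relax each half of Assumption 1 for estimator (2). First, we allow arbitrarily small weights and limit only the number of friends.

**Proposition 9.** Let $|a|\alpha<1$. If $P$ is symmetric, doubly stochastic and stable, and every agent has at most $D-1$ friends, then
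$$D\,F(P)\ge1+a^2\delta^2/10.$$
Consequently, the infimum of $D\,F(P)$ tends to $1$ as $D\to\infty$ if and only if $1/\alpha$ is an integer.

Second, we drop symmetry. For a stable doubly stochastic $P$, the error of (2) still obeys $\xi_{t+1}=Q\xi_t+a\alpha Pw_t-r_t\mathbf 1$. Its MSD is therefore given by (3) with $F(P)=\sum_{t\ge0}\|Q^tP\|^2$. If all nonzero entries are at least $\varepsilon$, then $F(P)\ge\|P\|^2\ge\varepsilon$.

**Proposition 10.** Let $|a|\alpha<1$, $\alpha<1$, and $\varepsilon=1/D$ for an integer $D$. There is a stable, strongly connected, doubly stochastic $P$ with entries in $\{0,\varepsilon\}$ and $F(P)=\varepsilon+O(\varepsilon^2)$.

*Proof.* We use a line digraph. Put $q=\lfloor\alpha D\rfloor$ and $n=D-q$. The directed multigraph with adjacency matrix $qI_n+\mathbf 1\mathbf 1^{\mathsf T}$ has all in-degrees and out-degrees equal to $D$. Take its $nD$ arcs as agents. Each arc gives weight $1/D$ to every arc leaving its head.

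Then $P=UV/D$, where $U$ is the arc-by-node incidence matrix of heads and $V$ is the node-by-arc incidence matrix of tails. We have $U^{\mathsf T}U=VV^{\mathsf T}=DI$ and $B:=VU/D=(qI+\mathbf 1\mathbf 1^{\mathsf T})/D$. The eigenvalues of $P$ lie in $\{0,q/D,1\}$, so $P$ is stable. Since $(P-\alpha I)^tP=U(B-\alpha I)^tV/D$,
$$F(P)=\frac1{nD}\Big[\frac{n-1}{1-a^2(q/D-\alpha)^2}+\frac1{1-a^2(1-\alpha)^2}\Big].$$
As $n\ge(1-\alpha)D$, this equals $1/D+O(D^{-2})$. ∎

The factor $1/(1-a^2\delta^2)$ in Theorem 4 is therefore the asymptotic cost of requiring friendship to be mutual.

## 5 Conclusion

We found the asymptotically best networks for the estimators of [1] when every friendship requires a minimum weight. For the estimator that pools signals, each agent should divide her friends into equal circles, and noisier signals call for more circles. For the estimator that uses private signals only, she should avoid circles. When only the number of friends is limited and $1/\alpha$ is not an integer, we have not found the exact constant. Our results place it between $1+a^2\delta^2/10$ and $1/(1-a^2\delta^2)$.

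## Supplementary Material

We use the elementary bounds $\delta\le1/4$ and $\delta\le\gamma/3$, and $\delta\le1/12$ when $\alpha\le1/2$. Since $\delta\le|\alpha-1/2|=\gamma-1/2$, we also have
$$(1-\gamma)^2+2\delta\le\gamma^2.\tag{5}$$

***Proof of Lemma 7.*** Bollobás [9] proved that, for a graph on $n$ vertices, the point (number of edges, number of triangles) lies on or above the broken line through the points of the Turán graphs on $n$ vertices. Blowing up vertices and letting $n\to\infty$ gives the following form. Take a graph, with loops allowed, and sample vertices independently from any distribution. If two samples are adjacent with probability $p$, then three are pairwise adjacent with probability at least $\tau(p)$. Here $\tau$ is the continuous piecewise linear function through the points
$$\big(1-1/q,\ (1-1/q)(1-2/q)\big),\qquad q=1,2,\dots$$

Let $\bar c=\sum_j\pi_jc_j$, and let $\Omega_\pi$ be $\Omega$ with $u$ replaced by $\pi$. Expanding the product shows that
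$$\sum_{j,l,l'}\pi_j\pi_l\pi_{l'}(1-h_{jl})(1-h_{jl'})(1-h_{ll'})=1-3\bar c+2\sum_j\pi_jc_j^2+\Omega_\pi.\tag{6}$$
By Bollobás's theorem for the complement graph, this is at least $\tau(1-\bar c)$. Rearranging,
$$\sum_j\pi_j(c_j-\alpha)^2+\Omega_\pi/2\ \ge\ \ell(\bar c)\ \ge\ \delta^2,\tag{7}$$
where $\ell$ interpolates linearly between the values $\ell(1/q)=(1/q-\alpha)^2$, and $\ell(0)=\alpha^2$. This proves the lemma for $u=\pi$. For general $u$ we distinguish two cases.

*Case $\alpha\le1/2$.* We may assume $S+\gamma^2z<\delta^2$. Then $\sqrt S\le1/12$ and $z\le1/36$, so $\sqrt S+z/4\le\gamma^2$. Hence
$$(\sqrt S+z/2)^2\le S+\gamma^2z<\delta^2,$$
that is, $2\sqrt S+z\le2\delta$.

Complete $u$ to a probability vector by placing mass $z$ on a new isolated vertex without a loop, and apply (7) to this vector. Each $c_j$ changes by at most $z$. The new vertex contributes $\alpha^2z$, and the triple sum is at most $\Omega$. By the triangle inequality and (5),
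$$\delta^2\le(\sqrt S+z)^2+\alpha^2z+\Omega/2\le S+(2\delta+\alpha^2)z+\Omega/2\le S+\gamma^2z+\Omega/2.$$

*Case $\alpha>1/2$.* Let $v=\sum_j\pi_j(c_j-\bar c)^2$. Nonnegativity of (6) says that
$$v+\Omega_\pi/2\ge(1-\bar c)(\bar c-1/2).$$
Moreover, every real $c$ satisfies
$$\delta^2-(c-\alpha)^2\le4\delta(1-c)(c-1/2).$$
To see this, put $y=c-1/2$ if $\alpha=1/2+\delta$, and $y=1-c$ if $\alpha=1-\delta$. The inequality becomes $2\delta y-y^2\le2\delta y-4\delta y^2$, which holds because $4\delta\le1$. Combining the two displays,
$$\delta^2\le\sum_j\pi_j(c_j-\alpha)^2+2\delta\,\Omega_\pi.\tag{8}$$

Put $e=\pi-u$ and $\chi=h_{jl}h_{jl'}(1-h_{ll'})$. Then
$$\Omega_\pi-\Omega=\sum e_j\pi_l\pi_{l'}\chi+\sum u_j\pi_le_{l'}\chi\le\sum_je_jc_j^2+\sum_{l'}e_{l'}c_{l'}(1-c_{l'})=\sum_je_jc_j.$$
We used $\chi\le h_{jl}h_{jl'}$ in the first sum and $\chi\le h_{jl'}(1-h_{ll'})$ in the second. Substituting in (8),
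$$\delta^2\le S+\Omega/2+\sum_je_j\big[(c_j-\alpha)^2+2\delta c_j\big].$$
The bracket is convex in $c_j\in[0,1]$. Its endpoint values are $\alpha^2$ and $(1-\alpha)^2+2\delta$, and both are at most $\gamma^2$ by (5). Since $\sum_je_j=z$, the lemma follows. ∎

***Proof of Theorem 4(a).*** For later use we work more generally. Let $\alpha\in[0,1]$ and $|a|\gamma\le1$. Let $P$ be symmetric and stable, with $P\mathbf 1=\mathbf 1$ and off-diagonal entries in $\{0\}\cup[\varepsilon,\infty)$. Its diagonal entries may be negative. Define
$$M_{ij}=\mathbb 1\{p_{ij}\ge\varepsilon\},\quad V_i=\{j:M_{ij}=1\},\quad\beta_i=p_{ii}(1-M_{ii}),\quad t_i=\max\{1,1-\beta_i\}.$$
Let $b$ be the average of $|\beta_i|$.

For each agent $i$, apply Lemma 7 to the restriction of $M$ to $V_i$, with $\pi_j=p_{ij}/t_i$ and $u_j=\varepsilon/t_i$. If $\beta_i>0$, add an isolated vertex without a loop, with $\pi$-mass $\beta_i$ and $u$-mass $0$. In either case $\pi$ is a probability vector. Denote the resulting quantities by $S_i,z_i,\Omega_i$, and put
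$$g_i=S_i+\gamma^2z_i+\Omega_i/2-\delta^2\ge0,\qquad T_i=\varepsilon\sum_{j\notin V_i}(PM)_{ij}^2.$$
Bars on these quantities denote averages over agents.

If $l'\notin V_l$, then
$$(PM)_{ll'}=\sum_iM_{li}p_{li}M_{il'}\ge\varepsilon(M^2)_{ll'}.\tag{9}$$
In $\Omega_i$, drop the condition $j\in V_i$ and use $t_i\ge1$. The symmetry of $P$ and (9) give
$$\sum_i\Omega_i\le\varepsilon^2\sum_{l,l'}(1-M_{ll'})(M^2)_{ll'}\sum_iM_{li}p_{li}M_{il'}\le\sum_lT_l.\tag{10}$$

If $j\in V_i$, then $(PM)_{ij}=t_ic_j+\beta_i$, which differs from $c_j$ by at most $|\beta_i|$. Since $|c_j-\alpha|\le\gamma$ and $u_j\le\varepsilon$,
$$\varepsilon\sum_{j\in V_i}\big((PM)_{ij}-\alpha\big)^2\ge S_i-2\gamma|\beta_i|.$$
Add $T_i$, average over $i$, and use (10) to obtain
$$\varepsilon\|(P-\alpha I)M\|^2\ge\delta^2-\gamma^2\bar z+\bar g+\bar T/2-2\gamma b.\tag{11}$$
This step does not use stability.

Next, $\varepsilon|V_i|=t_i(1-z_i)$, so $\varepsilon\|M\|^2\le1-\bar z+b$. Also $\operatorname{tr}PM\ge1-b$ and $2a^2\gamma\le4$. For $b\le1$, Lemma 2 with $X=M$ now yields
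$$\varepsilon(1-b)^2\le F(P)\,(1-a^2\delta^2+5b-\Delta),\tag{12}$$
where
$$\Delta=(1-a^2\gamma^2)\bar z+a^2\bar g+a^2\bar T/2\ge0.$$
Since $a^2\delta^2\le1/9$, it follows that
$$F(P)\ge(1-8b)\,\frac{\varepsilon}{1-a^2\delta^2},\tag{13}$$
which is trivially true for $b>1$ as well. For $P\in\mathcal P_\varepsilon$ we have $b\le\varepsilon$, and $b=0$ if no self-reliance lies in $(0,\varepsilon)$. ∎

***Proof of Theorem 4(b).*** The Laplacian of $H(k,m)$ has eigenvalues $jm$ with multiplicities $\binom kj(m-1)^j$, for $0\le j\le k$.

Let $|a|\alpha<1$, $m=\lfloor1/(k\varepsilon)\rfloor$ and $P=I-\varepsilon L$. Every self-reliance is at least $k\varepsilon$. The spectrum lies in $[0,1]$, so $P$ is stable. The eigenvalue with $j=k$ is $O(\varepsilon)$ and contributes $O(\varepsilon^2)$ to $F$. The eigenvalue with $j=k-1$ is $1/k+O(\varepsilon)$ and has relative multiplicity $k^2\varepsilon+O(\varepsilon^2)$. The others have total relative multiplicity $O(\varepsilon^2)$. Thus $F=k^2f(1/k)\varepsilon+O(\varepsilon^2)$, which is (4).

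If $|a|\alpha=1$, take $m=\lfloor1/(k\varepsilon)\rfloor-1$ and edge weight $(1-\varepsilon^2)/(km)\ge\varepsilon$. The spectrum lies in $[\varepsilon^2,1]$, so $P$ is stable. Its smallest eigenvalue contributes at most $f(\varepsilon^2)=O(\varepsilon^2)$, and the rest of the calculation is unchanged.

Finally, let $|a|\alpha<1$ and $N\ge\varepsilon^{-k-2}$. Take $\lfloor N/m^k\rfloor$ copies of $H(k,m)$ and fewer than $m^k$ isolated agents. The latter contribute $O(m^k/N)=O(\varepsilon^2)$ to $F$. Join the components in a chain by edges of weight $\varepsilon$, using each agent of a copy at most once. The self-reliances stay nonnegative.

The new edges form a graph of maximum degree at most two. The spectrum therefore stays in $[-4\varepsilon,1]$, where for small $\varepsilon$ stability holds and $f$ is uniformly Lipschitz. Adding an edge cannot raise any eigenvalue, and it lowers their sum by $2\varepsilon$. There are at most $N/m^k+m^k$ new edges, so $F$ changes by $O(\varepsilon^2)$. ∎

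***Proof of Theorem 6.*** For $s\in(0,1)$, write $P=(1-s)I+sP'$ and put
$$a'=as,\qquad\alpha'=(\alpha-1+s)/s,\qquad\varepsilon'=\varepsilon/s.$$
Then $Q=a'(P'-\alpha'I)$ and $P'\mathbf 1=\mathbf 1$, and the nonzero off-diagonal entries of $P'$ are at least $\varepsilon'$. Let $F'=\operatorname{tr}P'^2(I-Q^2)^{-1}$.

Suppose $\alpha'\in[0,1]$ and $|a'|\max\{\alpha',1-\alpha'\}<1$. We claim that
$$F'\ge\frac{\varepsilon'}{1-a'^2\delta(\alpha')^2}-O(\varepsilon^{3/2}).\tag{14}$$
This is clear if $F'>2\varepsilon'$. Otherwise $b\le\|P'\|\le\sqrt{F'}\le\sqrt{2\varepsilon'}$, and (13) applies.

(a) For the stated $s$, the value of $\alpha'$ is the stated one. We have $|a'|\alpha'=1/(|a|\alpha)<1$ and $|a'|(1-\alpha')=|a|(1-\alpha)<1$. Completing the square gives
$$f(\lambda)=\alpha^2-\frac1{a^2}+\frac{a^2\alpha^2(\lambda-1+s)^2}{1-a^2(\lambda-\alpha)^2}.$$
Hence $F(P)=\alpha^2-a^{-2}+a^2\alpha^2s^2F'$. The lower bound is (14). The upper bound is Theorem 4(b) for $P'=I-\varepsilon'L$.

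(b) Take $s=1-\alpha$. Then $\alpha'=0$, $|a'|<1$ and $\hat F(P)=1+a'^2F'$, so (14) gives the lower bound.

On the hypercube of dimension $d=\lfloor1/\varepsilon'\rfloor$, a uniformly chosen eigenvalue of $P'=I-\varepsilon'L$ equals $1-d\varepsilon'$ plus $\varepsilon'$ times a sum of $d$ independent signs. It lies in $[-1,1]$, so $P$ is stable. Its second moment is $\varepsilon'+O(\varepsilon^2)$ and its fourth moment is $O(\varepsilon^2)$. Hence $F'=\varepsilon'+O(\varepsilon^2)$. ∎

***Proof of Theorem 8.*** By (12), $\Delta\to0$. Since $0<a^2\gamma^2<1$, the averages $\bar z,\bar g,\bar T$ tend to zero, and so does $\bar\Omega$ by (10). By Markov's inequality, $z_i,g_i,T_i,\Omega_i$ are uniformly $o(1)$ outside a vanishing fraction of the agents. Fix an agent outside that fraction. Part (a) follows from $z_i=1-\varepsilon|V_i|$, and part (c) follows from (9).

For (b), the definition of $g_i$ gives $S_i=\delta^2+o(1)$. Replacing $u$ by $\pi$ changes $S_i$ and $\Omega_i$ by $O(z_i)$. Therefore
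$$\sum_j\pi_j(c_j-\alpha)^2=\delta^2+o(1),\qquad\Omega_\pi=o(1).$$
The continuous function $\ell$ attains its minimum $\delta^2$ only at $1/k$, so (7) forces $\bar c=1/k+o(1)$. Subtracting $(\bar c-\alpha)^2$ from the first equation shows that the $c_j$ have variance $o(1)$.

Let $C_j=\{l:h_{jl}=1\}$, and measure vertices by $\pi$ and pairs by $\pi\otimes\pi$. By Markov's inequality, all vertices $j$ outside a set of mass $o(1)$ satisfy three conditions:

- The set $C_j$ has mass $1/k+o(1)$.
- The non-adjacent pairs inside $C_j$ have mass $o(1)$.
- The adjacent pairs from $C_j$ to its complement have mass $o(1)$.

The last two hold because each of these masses has $\pi$-average $\Omega_\pi$. Call such vertices typical.

We choose typical vertices one at a time, as in the pivot method for clustering [10]. Suppose fewer than $k$ have been chosen, and let $W$ be the union of their sets $C_j$. The complement of $W$ has mass at least $1/k-o(1)$, and the adjacent pairs leaving $W$ have mass $o(1)$. So some typical $j\notin W$ has $\pi(C_j\cap W)=o(1)$, and we choose it next.

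After $k$ steps, the chosen sets are disjoint and cover everything, up to mass $o(1)$. Since $\pi$ is within $o(1)$ of the uniform distribution on the friends of $i$, adjusting them to a partition proves (b).

For the last assertion, apply (12) to the matrix $P'$ from the proof of Theorem 6(b). Here $F'/\varepsilon'\to1$, $b\to0$ and $\alpha'=\delta(\alpha')=0$, so again $\Delta\to0$. For all but a vanishing fraction of the agents, the argument above gives $z_i=o(1)$ and $\sum_j\pi_jc_j^2=o(1)$. Thus $\bar c=o(1)$, and $\bar c$ differs from the clustering coefficient by $o(1)$. ∎

***Proof of Proposition 9.*** Take two copies of the network, and join each agent of degree below $D-1$ to her copy by an edge of weight zero. Repeating this makes the graph $(D-1)$-regular without changing $F$. Let $M$ be its adjacency matrix plus $I$, and put $P_0=M/D$ and $E=P-P_0$.

Since $\operatorname{tr}EP_0=0$, we have $\|P\|^2=1/D+\|E\|^2$. Inequality (11) for $P_0$, with $\varepsilon=1/D$ and $\bar z=b=0$, gives $\|(P_0-\alpha I)P_0\|\ge\delta/\sqrt D$. Now
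$$QP=a(P_0-\alpha I)P_0+aEP_0+QE,$$
and $P_0$ and $Q$ have operator norm at most $1$. Therefore
$$\|QP\|+(1+|a|)\|E\|\ge|a|\delta/\sqrt D.$$
As $|a|<1/\gamma\le2$, Cauchy–Schwarz gives $\|QP\|^2+\|E\|^2\ge a^2\delta^2/(10D)$. The stated bound follows from $F(P)\ge\|P\|^2+\|QP\|^2$.

If $1/\alpha$ is an integer, the Hamming graph of Theorem 4(b) with $\varepsilon=1/D$ has degree at most $D-1$ and satisfies $D\,F(P)\to1$. ∎
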